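# An Almost Lossless Equivalence Between Local Privacy and Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost when a locally private algorithm is replaced by a statistical query (SQ) algorithm. Charge $1/\tau^2$ for a query of tolerance $\tau$. An SQ algorithm of total cost $T$ can be run under $\varepsilon$-local differential privacy ($\varepsilon$-LDP) with $O(T\log T/\varepsilon^2)$ samples. We prove an almost matching converse. For $\varepsilon\le 1$, every sequentially interactive $\varepsilon$-LDP algorithm with $n$ samples can be simulated by an SQ algorithm of cost $(n\varepsilon^2)^{1+o(1)}$, although the SQ answers are adversarial. Earlier simulations had at least quadratic cost. It follows that, for every statistical task, SQ cost determines the locally private sample complexity up to a subpolynomial factor.

We also show that such a simulation must use interaction. Simulating one LDP round by $t$ SQ rounds costs $(n\varepsilon^2)^{1+\Theta(1/t)}$ in the worst case, up to logarithmic factors. The hard task is to answer a workload that has a single critical query, in the sense of Pour, Ashtiani and Asoodeh.

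Our main tool is a self-reduction that uses cheap adversarial answers to replace many random bits by a few more informative ones.

## 1 Introduction

In the local model of differential privacy [War65, KLN+11, DJW13], each data point is randomized before the algorithm sees it. A common way to design algorithms in this model has two steps. One first solves the problem with statistical queries [Kea98], which return expectations up to an adversarial error. One then answers each query by averaging randomized responses. The hypothesis selection algorithms of Gopi et al. [GKK+20], of Pour, Ashtiani and Asoodeh [PAA24], and of Kamath et al. [KPRW25] are built in this way.

This method discards something. The noise of a private mechanism is independent and unbiased, whereas the errors of an SQ oracle may all point in the same direction. Pour et al. recovered a logarithmic factor by noting that only a few *critical* queries need to be accurate, and so obtained the optimal sample complexity of hypothesis selection. In this work we ask how much more can be gained, on any problem and by any use of the randomness of the noise.

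### 1.1 The cost of a statistical query algorithm

Let $h$ be an unknown distribution on a domain $\mathcal X$, and write $h[q]=\mathbb E_{x\sim h}\,q(x)$.

**Definition 1 (Statistical Query Algorithm).** In each round, a Statistical Query Algorithm (SQA) submits a workload of functions $q_i:\mathcal X\to[0,1]$ with tolerances $\tau_i\in(0,1]$. A *valid oracle* returns numbers $a_i$ with $|a_i-h[q_i]|\le\tau_i$. Its answers may depend on $h$, on the whole workload, and on the whole past, including the algorithm's earlier random choices. The SQA has *cost* $T$ if, in every run, the sum of $\tau_i^{-2}$ over all its queries is at most $T$.

**Definition 2 (Simulation).** An SQA *simulates* an LDP algorithm with error $\delta$ if, for every $h$ and every valid oracle, their outputs are within total variation distance $\delta$.

Cost is the quantity that the two-step method pays for.

**Theorem 3 (Informal, Section 5 of [PAA24]).** *For $\varepsilon\le1$, an SQA of cost $T$ can be implemented under $\varepsilon$-LDP with $T/\varepsilon^2$ samples, times a factor logarithmic in the number of critical queries.*

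The known converse loses a polynomial.

**Theorem 4 (Informal, [KLN+11]).** *For $\varepsilon\le 1$, an $\varepsilon$-LDP algorithm with $n$ samples can be simulated by $O(n)$ queries of tolerance $\Theta(1/n)$.*

This simulation has cost $n^3$. The argument of Feldman et al. [FGR+17] for one-bit messages lowers the cost to $n^2\varepsilon^2$. Gopi et al. [GKK+20] point out that the polynomial loss prevents precise bounds from passing between the two models. This leaves a basic question.

> Can a locally private algorithm be polynomially more sample-efficient than every algorithm built from statistical queries?

The simulation in Theorem 4 turns non-interactive algorithms into non-adaptive ones. This suggests a second question.

> Can a simulation with no polynomial loss preserve the number of rounds?

We show that both answers are negative.

### 1.2 Results and discussion

Throughout, $\varepsilon\in(0,1]$, LDP algorithms are sequentially interactive, and $N=\max\{3,n\varepsilon^2\}$.

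**Theorem 5 (Informal Version of Theorem 14).** *Every $\varepsilon$-LDP algorithm with $n$ samples and any number of rounds can be simulated, with any fixed error, by an SQA of cost*
$$N\cdot\exp\Big(O\big(\sqrt{\log N\log\log N}\big)\Big)=N^{1+o(1)}.$$

A *task* is any collection of instances $(h,\Gamma)$, where $\Gamma$ is a set of acceptable outputs. The algorithm knows the collection but not the instance. Testing, estimation, learning, and hypothesis selection over a given class are all tasks. Let $n_\varepsilon(\beta)$ be the least number of samples with which an $\varepsilon$-LDP algorithm fails with probability at most $\beta$ on every instance. Let $T(\beta)$ be the least cost with which an SQA does so against every valid oracle.

**Corollary 6 (Sample Complexity of Any Task).** *Fix $\beta\in(0,1/2)$. For every task, with constants that depend only on $\beta$,*
$$\varepsilon^2 n_\varepsilon(2\beta)= O\big(T(\beta)\log(2+T(\beta))\big),\qquad T(2\beta)\le \max\{3,\varepsilon^2n_\varepsilon(\beta)\}^{1+o(1)} .$$

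Our second result describes the role of rounds.

**Theorem 7 (Informal Version of Theorems 16 and 18).** *An $r$-round $\varepsilon$-LDP algorithm can be simulated in $rt$ SQ rounds at cost $N^{1+1/t}\,\mathrm{poly}(r,t,\log n)$. Some one-round algorithms require cost $\tilde\Omega(N^{1+1/(2t)})$ to be simulated in $t$ rounds.*

Several consequences are worth pointing out.

**The statistical query viewpoint is almost complete.** For every task, some SQA combined with randomized response has almost optimal sample complexity. Critical queries can save a logarithmic factor over the plain implementation. No technique can save a polynomial one.

**Lower bounds from adversary arguments.** Every LDP sample lower bound can be proved, up to a subpolynomial factor, by an argument about adversarial oracles. The number of queries and the inverse squared tolerance now multiply. If a task needs $m$ queries of tolerance at most $\tau$, then it needs $(m/\tau^2)^{1-o(1)}/\varepsilon^2$ samples. A simulation of quadratic cost gives only the square root of $m/\tau^2$ from the same cost bound.

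**No dependence on the problem.** The overhead does not involve the domain size, the dimension, or the number of instances.

**Number of rounds.** For algorithms with polylogarithmically many rounds, the overhead is polylogarithmic. At constant $\varepsilon$, simulating one LDP round with polylogarithmic overhead takes $\Theta(\log N/\log\log N)$ SQ rounds in the worst case.

**What remains open.** We do not know whether the overhead in Theorem 5 can be made polylogarithmic. We also do not know the exact exponent in Theorem 7. The restriction to sequential interaction is necessary, since fully interactive protocols can be exponentially stronger [JMR20].

| Simulation | LDP rounds | SQ rounds | SQ cost |
|---|---|---|---|
| [KLN+11] | any | adaptive | $O(n^3)$ |
| Argument of [FGR+17] | any | adaptive | $O(n^2\varepsilon^2)$ |
| Theorem 14 | any | adaptive | $N^{1+o(1)}$ |
| Theorem 16 | $r$ | $rt$ | $N^{1+1/t}\,\mathrm{poly}(r,t,\log n)$ |
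| Theorem 18 (lower bound) | $1$ | $t$ | $\tilde\Omega(N^{1+1/(2t)})$ |

*Table 1: The cost of simulating an $\varepsilon$-LDP algorithm with $n$ samples, with constant error.*

### 1.3 Related work

The complexity of the SQ model has been characterized by statistical dimensions [Fel17]. In the local model, factorization norms characterize non-interactive query release and agnostic learning [ENU20]. Decision-estimation coefficients give upper and lower bounds for general interactive problems, with a gap that depends on the size of the class [CR25]. Duchi and Rogers [DR19] derive LDP lower bounds from communication complexity.

The closest tight equivalence is due to Joseph, Mao and Roth [JMR20]. For tasks that come from two-party communication problems, they show that LDP sample complexity is communication complexity divided by $\varepsilon^2$, up to constants. They use the simulation of noisy channels by Braverman and Mao [BM15].

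We borrow several ideas.

- Cutting a protocol into blocks and sampling each block by rejection comes from interactive compression [BBCR10, BM15]. Braverman and Mao also use a self-reduction in the noise level.
- Improving crude estimates by backtracking goes back to Sinclair and Jerrum [SJ89].
- Our acceptance test is a Bernoulli factory [KO94] based on Poisson thinning [BR05]. Rejection sampling from unbiased estimates of a log-likelihood ratio is also used in [CCDR26].
- Reducing a local randomizer to bits by rejection sampling follows [KLN+11, BS15].
- The algorithm of Section 5.1 follows the pattern of multilevel Monte Carlo [Gil08] and uses the mean estimator of [FGV17].

The new step is a model that mixes adversarial answers with random bits and is closed under block compression. This lets us repeat the compression until the random bits can be removed.

## 2 Preliminaries

**Notation.** Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. A *sign* is a random variable with values in $\{-1,1\}$. We write $\mathrm{osc}(q)=\max q-\min q$. To avoid measure theory, we take $\mathcal X$ and all message sets to be finite. No bound depends on their sizes.

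By rescaling, for any $q:\mathcal X\to\mathbb R$, an SQA can estimate $h[q]$ within $s$ at cost $(\mathrm{osc}(q)/s)^2$. If $\mathrm{osc}(q)\le s$, the estimate is free, because any value of $q$ will do.

Allowing only Boolean queries, as in [PAA24], increases costs by a factor of at most $9$. It suffices to ask for the $j$-th binary digit of $q$ with tolerance $2^{j/2}\tau/3$, for as long as this is at most $1$.

### 2.1 The local model

**Definition 8 ($\varepsilon$-LDP Algorithm).** An *$\varepsilon$-local randomizer* is a randomized map $M$ with $\Pr[M(x)=y]\le e^\varepsilon\Pr[M(x')=y]$ for all $x,x',y$. In each round, an *$\varepsilon$-LDP algorithm* chooses a list of $\varepsilon$-local randomizers, based on its random seed and the earlier messages. Each randomizer is applied to a fresh sample from $h$, and the algorithm receives the resulting messages. It has $n$ *samples* if it never uses more than $n$ in total.

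A simulator can draw the seed itself. We therefore treat the seed as fixed.

### 2.2 Answering statistical queries privately

**Lemma 9 ([KLN+11]).** *If an SQA of cost $T\ge1$ solves a task with failure probability $\beta$, then an $\varepsilon$-LDP algorithm with $O(T\log(2T/\delta)/\varepsilon^2)$ samples solves it with failure probability $\beta+\delta$.*

*Proof.* There are at most $T$ queries. For a query $(q,\tau)$, take $O(\log(2T/\delta)/(\tau\varepsilon)^2)$ samples. Round each $q(x)$ randomly to a bit, apply randomized response, and average the debiased messages. By Hoeffding's inequality, all answers are valid with probability at least $1-\delta$. ∎

## 3 SQ model with coins

We pass from local privacy to statistical queries through a model that contains both.

**Definition 10 (SQ Algorithm with Coins).** *Flipping the coin* $q:\mathcal X\to\mathbb R$ returns a fresh sign with mean $h[q]$. An *$(n,\lambda,c)$-algorithm* runs for $n$ steps. In each step it makes discrete random choices and asks statistical queries of total cost at most $c$. It then flips one coin $q$ with
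$$\mathrm{osc}(q)\le\lambda\qquad\text{and}\qquad |h[q]|\le 7/8 .$$
These conditions must hold for every $h$, every valid oracle and all outcomes. The output is a possibly randomized function of the history.

Only the mean of a coin must be small. Its range may be very large, in which case one flip is sensitive to small changes in $h$. An algorithm can always be padded with the *dummy coin* $q=0$.

**Definition 11 (Refinement).** An algorithm $\mathcal A'$ *$\eta$-refines* $\mathcal A$ if, for every $h$ and every set $\Gamma$ of outputs,
$$\sup\Pr[\mathcal A'\in\Gamma]\le\sup\Pr[\mathcal A\in\Gamma]+\eta,$$
where the suprema are over valid oracles.

Errors add along a chain of refinements. If $\mathcal A$ asks no statistical queries, refinement says that the two outputs are $\eta$-close in total variation for every valid oracle.

**Lemma 12 (Local Randomizers as Coins).** *An $\varepsilon$-LDP algorithm with $n$ samples has the same output distribution as an $(8n,2\varepsilon,0)$-algorithm. The coins that replace one LDP round can all be chosen before any of them is flipped.*

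*Proof.* Consider one randomizer $M$. Fix $x_0\in\mathcal X$ and let $\nu$ be the law of $M(x_0)$. For $y$ in the support of $\nu$, put $\ell_y(x)=\Pr[M(x)=y]/\nu(y)\in[e^{-\varepsilon},e^\varepsilon]$. With $\rho=(3/4)^8$, define
$$p_y=\frac{\ell_y-\rho}{4(1-\rho)},\qquad q_y=2p_y-1 .$$
Since $\varepsilon\le1$, we have $p_y\in[1/16,3/4]$ and $\mathrm{osc}(q_y)\le2\varepsilon$. Also $\mathbb E_{y\sim\nu}\,h[p_y]=1/4$.

Draw $y_1,\dots,y_9$ independently from $\nu$ and flip $q_{y_1},\dots,q_{y_8}$. Return the first $y_i$ whose coin shows $+1$, or $y_9$ if there is none. The probability of returning $y$ is
$$\nu(y)\big(4(1-\rho)h[p_y]+\rho\big)=\nu(y)\,h[\ell_y]=\Pr_{x\sim h}[M(x)=y].\qquad∎$$

### 3.1 Two ways to remove coins

Suppose we must simulate $n$ adaptively chosen coins of oscillation $\lambda$. This informal comparison ignores logarithmic factors.

**Approach 1.** Estimate the mean of each coin within $s$ and draw a sign with the estimated mean. The divergence from the true transcript can be of order $ns^2$. We therefore need $s\approx n^{-1/2}$, and the cost is $n^2\lambda^2$.

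**Approach 2 (Correcting in blocks).** Use a coarse accuracy $s$ to draft a block of $B\approx1/s^2$ outcomes, and correct the draft by rejection sampling. To first order, its log-likelihood ratio is $h[V]$, where $V$ is a sum of $B$ functions with random signs. The signs are drawn after the oracle has answered. Hence $V$ typically has size $\lambda\sqrt B$, whatever the oracle does.

So the acceptance test needs only $O(1)$ coins of oscillation $\lambda\sqrt B$. The number of coins falls by a factor of $B$, the product $n\lambda^2$ is about unchanged, and we have paid $Bn\lambda^2$. The result is again an SQ algorithm with coins, so we can repeat.

## 4 An almost lossless simulation

### 4.1 Compression

Algorithm 1 implements the second approach. Its last step accounts for every order of the log-likelihood ratio.

---

**Algorithm 1: COMPRESS$(\mathcal A,B,L)$**

*Input:* an $(n,\lambda,c)$-algorithm $\mathcal A$ and integers $B,L\ge1$.

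Set $s=1/(192\sqrt{BL})$, $R=12\lambda\sqrt{BL}$ and $m=\lceil n/B\rceil$. Pad $\mathcal A$ to $m$ blocks of $B$ steps. Repeat the following *trial* until $m$ blocks have been accepted, and then return the output of $\mathcal A$.

1. **Draft.** Run the next $B$ steps of $\mathcal A$, starting from the accepted history and forwarding its statistical queries to the oracle. When $\mathcal A$ requests the $i$-th coin $q_i$ of the block:
   - Estimate $h[q_i]$ within $s$.
   - Project the estimate onto $[\min q_i,\max q_i]\cap[-\frac78,\frac78]$ and call the result $a_i$.
   - Draw a sign $b_i$ with mean $a_i$, and give it to $\mathcal A$ as the outcome.
2. **Aggregate.** Define
$$v_i(x)=\frac{b_i\,(q_i(x)-a_i)}{1+a_ib_i},\qquad V=\sum_{i=1}^Bv_i ,$$
and let $\bar V$ be $V$ clipped pointwise to $[-R,R]$.
3. **Check.** Estimate $h[\bar V]$ within $1/16$ and flip a dummy coin. Reject the draft if the estimate exceeds $3/16$ in absolute value.
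4. **Accept or reject.** Generate a $\mathrm{Poisson}(2)$ number of independent signs, and accept the draft if all of them are $+1$. To generate one sign, draw $j\ge1$ with probability $2^{-j}$.
   - If $j=1$, flip the coin $2\bar V$.
   - If $j\ge2$, draw $i$ uniformly from $\{1,\dots,B\}$ and flip the coin $2\sqrt B\,v_i$ a total of $j$ times. Multiply the $j$ outcomes and an independent sign of mean $(-1)^{j+1}B^{1-j/2}/j$.

Stop with an arbitrary output if more than $K(m+L)$ flips would be needed, where $K$ is a large universal constant.

---

**Theorem 13 (Analysis of Algorithm 1).** *COMPRESS$(\mathcal A,B,L)$ is an $(n',\lambda',c')$-algorithm with*
$$n'=K\big(\lceil n/B\rceil+L\big),\qquad \lambda'=48\lambda\sqrt{BL},\qquad c'=Bc+KB^2L\lambda^2 .$$
*It $\eta$-refines $\mathcal A$ with $\eta=n'(1+\lambda')e^{-L/2}$. If $\lambda'\le1/8$, one may take $c'=Bc$.*

The proof is in Appendix B.

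### 4.2 Repeated compression

Take $L\approx\log N$. Each compression multiplies $n\lambda^2$ by $O(L)$, and about $\log N/\log B$ compressions leave few enough coins for Approach 1. The total overhead is roughly $\mathrm{poly}(B)\,L^{\log N/\log B}$. Optimizing over $B$ gives the main theorem, which is proved in Appendix C.

**Theorem 14 (Simulation of LDP Algorithms).** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2)$ and $N=\max\{3,n\varepsilon^2\}$. Every $\varepsilon$-LDP algorithm with $n$ samples can be simulated with error $\delta$ by an SQA of cost*
$$\frac{N}{\delta^2}\exp\Big(O\Big(\sqrt{\log\tfrac N\delta\,\log\log\tfrac N\delta}\Big)\Big).$$

Corollary 6 follows from Theorem 14 and Lemma 9 with $\delta=\beta$.

## 5 The role of interaction

### 5.1 Simulation in few rounds

Within one LDP round all coins are known in advance, and rejection can be avoided. We show how to turn adversarial answers into almost exact Gaussian noise.

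The algorithm estimates a vector coarsely and then measures a random sketch of it more precisely. The sketch is drawn after the oracle has committed to its error. Pulling the sketch back therefore replaces that error by nearly isotropic Gaussian noise of a known variance.

---

**Algorithm 2: GAUSSIANIZE$(\phi,D,t,\gamma)$**

*Input:* $\phi:\mathcal X\to\mathbb R^d$ with $\|\phi(x)\|\le D$ for all $x$, where $D\ge1$; an integer $t\ge1$; and $\gamma\in(0,\frac1{10t}]$.

Set $m_*=\lceil8\gamma^{-2}\log(2D/\gamma)\rceil$, $m_{t+1}=1$, $\phi_0=\phi$ and $a_0=0$. For $1\le j\le t$, set $m_j=\lceil m_*D^{2(t+1-j)/t}\rceil$ and $\sigma_j^2=(1-2\gamma)m_j$. Let $D_j=(1+3\gamma)^jD$. Each $Z_j$ below is a fresh standard Gaussian vector.

1. For $j=1,\dots,t$:
   - Draw a matrix $G_j$ with $m_j$ rows and independent $\mathcal N(0,1)$ entries.
   - Let $\phi_j(x)$ be the projection of $G_j\phi_{j-1}(x)/\sigma_j$ onto the ball of radius $D_j$.
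   - In one round, obtain $a_j$ with $\|a_j-h[\phi_j]\|\le\gamma\sqrt{m_{j+1}}$, using Fact A.3.
2. Set $Y_t=a_t+Z_t$. For $j=t,\dots,1$, set $w_j=\sigma_jY_j-G_ja_{j-1}$ and
$$Y_{j-1}=a_{j-1}+\frac{G_j^\top w_j}{m_j}+\sqrt{\Big(1-\frac{\|w_j\|^2}{m_j^2}\Big)_+}\;Z_{j-1}.$$
3. Return $Y_0$.

---

**Theorem 15 (Analysis of Algorithm 2).** *GAUSSIANIZE is an SQA with $t$ rounds and cost $O\big(D^{2+2/t}\gamma^{-4}\log(D/\gamma)\big)$. For every valid oracle, its output is within total variation distance $O(t\gamma)$ of $\mathcal N(h[\phi],I_d)$.*

**Theorem 16 (Simulation in Few Rounds).** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2)$ and $t\ge1$. Every $\varepsilon$-LDP algorithm with $n\ge2$ samples and $r$ rounds can be simulated with error $\delta$ by an SQA with $rt$ rounds and cost $N^{1+1/t}\,\mathrm{poly}(r,t,1/\delta,\log n)$.*

### 5.2 One critical query needs many rounds

An oracle with one critical query [PAA24] answers a whole workload, and each fixed answer must be accurate with good probability. We consider the task of implementing such an oracle for the workload of all subsets.

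**Definition 17 (Critical Query Task).** An instance consists of a distribution $h$ and a set $S\subseteq\mathcal X$, both unknown. An output $\hat h:2^{\mathcal X}\to\mathbb R$ is acceptable if $|\hat h(S)-h(S)|\le\alpha$.

**Theorem 18 (Lower Bound for Few Rounds).** *Let $d$ be sufficiently large, $|\mathcal X|=2d$ and $\alpha=5/(2\sqrt{d\log d})$. For every $\varepsilon\in(0,1]$, a one-round $\varepsilon$-LDP algorithm with $n\varepsilon^2=O(d^2\log d)$ solves the critical query task with failure probability $1/10$. For $1\le t\le\frac12\log d$, every $t$-round SQA that solves it with failure probability $1/3$ has cost $\Omega(d^{2+1/t}/t)$.*

The three theorems are proved in Appendix D.

## A Miscellaneous facts

**Fact A.1 (Azuma–Hoeffding).** Let $X$ be a sum of $B$ martingale differences bounded by $b$ in absolute value, and put $\sigma^2=Bb^2$. For $R>0$,
$$\Pr[|X|>R]\le2e^{-R^2/2\sigma^2},\qquad \mathbb E(|X|-R)_+\le\frac{2\sigma^2}{R}e^{-R^2/2\sigma^2}.$$
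The second bound follows by integrating the first. Both also hold for $X\sim\mathcal N(0,\sigma^2)$.

**Fact A.2 (Gaussians).** Let $g\sim\mathcal N(0,I_m)$, $u>0$ and $\gamma\in(0,1]$. Then
$$\Pr[\|g\|>\sqrt m+u]\le e^{-u^2/2},\qquad \Pr[\|g\|^2>(1+\gamma)m]\le e^{-m\gamma^2/8}.$$
For $\|w\|<1$, we have $d_{TV}\big(\mathcal N(a,I-ww^\top),\mathcal N(a',I)\big)=O(\|a-a'\|+\|w\|^2)$.

**Fact A.3 ([FGV17]).** Let $\phi$ map into the unit ball of $\mathbb R^m$ and let $\rho\in(0,1)$. From $2m$ non-adaptive queries of tolerance $\Omega(\rho)$, namely the coefficients of a Kashin representation of $\phi(x)$, one can compute a vector within distance $\rho$ of $h[\phi]$. This holds for all valid answers. By rescaling, if $\|\phi\|\le D$, then any accuracy $\rho>0$ is attainable in one round at cost $O(mD^2/\rho^2)$.

## B Analysis of Theorem 13 (Compression)

Write $\mathcal A'$ for the compressed algorithm. Every draft continues the accepted history with valid answers and possible coin outcomes. It is therefore part of a possible run of $\mathcal A$, and the conditions of Definition 10 apply to it.

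The interval onto which we project contains $h[q_i]$. Hence $|a_i-h[q_i]|\le s$, $|q_i(x)-a_i|\le\lambda$ and $1+a_ib_i\ge1/8$. With $z_i=h[v_i]$, this gives
$$|z_i|\le8s,\qquad |v_i(x)|\le8\lambda,\qquad \mathrm{osc}(v_i)\le8\lambda. \tag{B.1}$$

### B.1 Coins and cost

The coin $2\bar V$ is flipped only after the check has passed, so its mean is at most $2(3/16+1/16)=1/2$ in absolute value. Its oscillation is at most $4R=\lambda'$. By (B.1), the coin $2\sqrt B\,v_i$ has mean at most $16\sqrt B\,s\le1/12$ in absolute value, and oscillation at most $16\sqrt B\lambda\le\lambda'$.

All statistical queries of a trial are asked in the step that ends with its dummy coin. Their cost is at most
$$Bc+B(\lambda/s)^2+(32R)^2=Bc+192^2B^2L\lambda^2+384^2BL\lambda^2\le c'$$
for large $K$. If $\lambda'\le1/8$, then $\lambda\le s$ and $2R\le1/16$, so the estimates in steps 1 and 3 are free. The stopping rule bounds the number of steps by $n'$.

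### B.2 The acceptance probability

Fix $h$ and a valid oracle. By conditioning on its randomness, we may assume that the oracle is deterministic. Ignore the stopping rule for now, and condition on everything that precedes a given trial.

Let $\omega$ be the draft, consisting of the random choices of $\mathcal A$, the answers it receives, and the signs $b_i$. Each $a_i$ is determined by the part of $\omega$ that precedes $b_i$. Let $\hat P$ be the law of $\omega$, with expectation $\hat{\mathbb E}$. Let $P$ be the law obtained by drawing each $b_i$ with mean $h[q_i]$ and keeping all other rules. Thus $P$ is the law of a block of $\mathcal A$ with true coins and valid answers. The likelihood ratio is
$$\Lambda=\frac{P(\omega)}{\hat P(\omega)}=\prod_{i=1}^B\frac{1+b_ih[q_i]}{1+a_ib_i}=\prod_{i=1}^B(1+z_i).$$

Let $p(\omega)$ be the probability that the draft is accepted.

**Lemma B.1.** $\ \hat{\mathbb E}\,|p-\Lambda/e|\le\eta_0$, *where* $\eta_0=4(1+\lambda')e^{-L/2}$.

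*Proof.* Suppose the check passes. Each sign in step 4 has mean
$$\ell=h[\bar V]+\sum_{j\ge2}2^{-j}\,\frac{(-1)^{j+1}B^{1-j/2}}{j}\cdot\frac1B\sum_{i=1}^B\big(2\sqrt B\,z_i\big)^j=h[\bar V]+\sum_{i=1}^B\big(\log(1+z_i)-z_i\big).$$
Hence $\ell=\log\Lambda+h[\bar V-V]$. The number of negative signs is Poisson with mean $1-\ell$, so $p=e^{\ell-1}$.

Under $\hat P$, the factor $b_i/(1+a_ib_i)$ has mean zero given everything before $b_i$. So the $z_i$ are martingale differences, and so are the $v_i(x)$ for each fixed $x$. Let $\mathcal E$ be the event $|h[V]|\le1/16$, and let $\Delta=|h[\bar V-V]|$. Since $1/16=12s\sqrt{BL}$, Fact A.1 and (B.1) give
$$\hat P(\mathcal E^c)\le2e^{-L},\qquad \hat{\mathbb E}\Delta\le\mathbb E_{x\sim h}\,\hat{\mathbb E}\big(|V(x)|-R\big)_+\le Re^{-L}.$$
The martingale property also gives $\hat{\mathbb E}\Lambda^2\le(1+64s^2)^B\le2$.

On $\mathcal E$ we have $\log\Lambda\le h[V]\le1/16$. There are two cases.

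- If $\Delta\le1/16$, then $|h[\bar V]|\le1/8$ and the check passes. Both $\ell-1$ and $\log\Lambda-1$ are negative, so $|p-\Lambda/e|\le\Delta$.
- If $\Delta>1/16$, then $|p-\Lambda/e|\le1\le16\Delta$.

Outside $\mathcal E$ we use $|p-\Lambda/e|\le1+\Lambda$ and the Cauchy–Schwarz inequality. Altogether,
$$\hat{\mathbb E}|p-\Lambda/e|\le16Re^{-L}+2e^{-L}+2e^{-L/2}\le\eta_0.\qquad∎$$

### B.3 Number of trials and flips

We may assume $\eta<1$, since otherwise there is nothing to prove. Then $\eta_0=4\eta/n'\le1/10$. As $\hat{\mathbb E}\Lambda=1$, each trial is accepted with conditional probability at least $1/e-\eta_0\ge1/4$. Put $k=32(m+L)$. By a Chernoff bound, $k$ trials suffice to accept $m$ blocks, except with probability $e^{-L}$.

The number of flips in a trial is at most $1+j_1+\dots+j_M$, where $M\sim\mathrm{Poisson}(2)$ and the $j_i$ are the geometric variables of step 4. These bounds can be drawn in advance, independently across trials. Each has a finite moment generating function at $1/2$. So, for large $K$, the first $k$ trials use at most $Kk/32=n'$ flips, except with probability $e^{-k}\le e^{-L}$.

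### B.4 The refinement guarantee

Fix a set $\Gamma$ of outputs. For a history $H$ of $\mathcal A$, let $\mathrm{val}(H)$ be the supremum, over valid oracles, of the probability that $\mathcal A$ continued from $H$ outputs an element of $\Gamma$. Since $P$ is a valid way to continue for one block,
$$\mathbb E_{\omega\sim P}\,\mathrm{val}(H\omega)\le\mathrm{val}(H).$$

Let $H$ be the accepted history before a trial. The conditional expected change in its value during the trial is
$$\hat{\mathbb E}\big[p\cdot(\mathrm{val}(H\omega)-\mathrm{val}(H))\big]\le\frac1e\,\hat{\mathbb E}\big[\Lambda\cdot(\mathrm{val}(H\omega)-\mathrm{val}(H))\big]+\eta_0\le\eta_0 ,$$
by Lemma B.1. This holds for every past, so the oracle may use the rejected drafts in any way.

Run the trials until all blocks are accepted or $k$ trials have been made. The expected value of the accepted history is then at most $\mathrm{val}(\emptyset)+k\eta_0$. For a complete history, the value is the probability that the output lies in $\Gamma$. Together with Section B.3,
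$$\Pr[\mathcal A'\in\Gamma]\le\mathrm{val}(\emptyset)+k\eta_0+2e^{-L}\le\mathrm{val}(\emptyset)+\eta$$
for $K\ge130$. This proves Theorem 13. ∎

## C Analysis of Theorem 14 (Repeated compression)

Let $L=\lceil C_*\log(N/\delta)\rceil$, where $C_*$ is a large universal constant. The implied constants below do not depend on $C_*$.

### C.1 Removing the dependence on $\varepsilon$

Lemma 12 gives an $(8n,2\varepsilon,0)$-algorithm $\mathcal A_0$. Put $B_0=\lfloor1/(768^2L\varepsilon^2)\rfloor$.

If $B_0\ge1$, let $\mathcal A_1=\mathrm{COMPRESS}(\mathcal A_0,B_0,L)$. Here $\lambda'\le1/8$, so $c'=0$, and $n'=O(NL)$. If $B_0=0$, then already $n=O(NL)$, and we let $\mathcal A_1=\mathcal A_0$.

In both cases $\mathcal A_1$ is an $(n_1,\lambda_1,c_1)$-algorithm with $n_1=O(NL)$, $\lambda_1=2$ and $c_1=0$. It refines $\mathcal A_0$ with error $O(NL)e^{-L/2}$.

### C.2 The recursion

Let $B=\lceil e^{\sqrt{L\log L}}\rceil$. While $n_j>BL$, let $\mathcal A_{j+1}=\mathrm{COMPRESS}(\mathcal A_j,B,L)$, with the parameters $(n_{j+1},\lambda_{j+1},c_{j+1})$ of Theorem 13. Let $\mathcal A_J$ be the last algorithm obtained.

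Put $W_j=n_j\lambda_j^2$ and $T_j=n_jc_j$. For $j<J$, Theorem 13 gives
$$n_{j+1}\le\frac{3K}{B}\,n_j,\qquad W_{j+1}\le3K\cdot48^2L\,W_j,\qquad T_{j+1}\le3K\,(T_j+KBL\,W_j).$$
Thus $T_j+BW_j$ grows by a factor of $O(L)$ at each level.

For large $C_*$ we have $3K/B\le B^{-1/2}$ and $n_1\le e^L$. Hence $J\le2+2\sqrt{L/\log L}$, and for all $j\le J$,
$$T_j+BW_j\le (O(L))^{J}\,BN\le Ne^{O(\sqrt{L\log L})}. \tag{C.1}$$

Since $\lambda_{j+1}\ge2$, the error of level $j$ is at most $W_{j+1}e^{-L/2}$. The total error so far is therefore at most
$$Ne^{O(\sqrt{L\log L})-L/2}\le Ne^{-L/4}\le\delta/2$$
for large $C_*$.

### C.3 Removing the last coins

The algorithm $\mathcal A_J$ flips $n_J\le BL$ coins. Replace each flip by estimating the coin's mean within $\delta/n_J$, clipping the estimate to $[-1,1]$, and drawing a sign with that mean.

Each replacement changes the law of one outcome by at most $\delta/(2n_J)$ in total variation. It therefore increases the expected value of the history, as defined in Section B.4, by at most that amount. So the resulting SQA $(\delta/2)$-refines $\mathcal A_J$, and hence $\delta$-refines $\mathcal A_0$. As $\mathcal A_0$ asks no statistical queries, this is a simulation with error $\delta$.

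By (C.1), its cost is at most
$$T_J+n_J\Big(\frac{\lambda_Jn_J}{\delta}\Big)^2\le T_J+\frac{(BL)^2\,W_J}{\delta^2}\le\frac N{\delta^2}\,e^{O(\sqrt{L\log L})}.\qquad∎$$

## D Missing proofs from Section 5

### D.1 Proof of Theorem 15

**Cost.** We have $D_j\le2D$ for all $j\le t$. By Fact A.3, round $j$ costs $O\big(D^2m_j/(\gamma^2m_{j+1})\big)$. The ratio $m_j/m_{j+1}$ is at most $2D^{2/t}$ for $j<t$, and at most $2m_*D^{2/t}$ for $j=t$. Summing, and using $t\le1/\gamma$, gives the stated cost.

**Distribution of the output.** We use downward induction on $j$. The claim is that, given any history up to and including $a_j$, the law of $Y_j$ is within $C(t-j+1)\gamma$ of $\mathcal N(h[\phi_j],I)$, for a universal $C$. For $j=t$ this follows from $\|a_t-h[\phi_t]\|\le\gamma$.

For the inductive step, condition on the history up to $a_{j-1}$, and drop the index $j$ from $G_j,m_j,\sigma_j,w_j$. Let $f=h[\phi_{j-1}]-a_{j-1}$. Then $\|f\|\le\gamma\sqrt m$; for $j=1$ this holds because $m_1\ge D^2/\gamma^2$. The vector $f$ is fixed before $G$ is drawn.

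Now $Y_{j-1}$ is a function of $(G,Y_j,Z_{j-1})$. At the price of the inductive error, we may assume that $Y_j\sim\mathcal N(h[\phi_j],I)$ given $G$.

We next remove the projection. Since $(1+\gamma)\sqrt m\,D_{j-1}/\sigma\le D_j$, Fact A.2 gives, for $g\sim\mathcal N(0,I_m)$,
$$\mathbb E\Big\|h[\phi_j]-\frac{G\,h[\phi_{j-1}]}{\sigma}\Big\|\le\frac{D_{j-1}}\sigma\,\mathbb E\big(\|g\|-(1+\gamma)\sqrt m\big)_+\le2De^{-\gamma^2m/2}\le\gamma .$$
At a further price of $O(\gamma)$, we may therefore assume that $w=Gf+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector.

Put $v=\|f\|^2+\sigma^2\le(1-\gamma)m$ and $\chi=\|w\|^2/(mv)$. Then $m\chi$ is chi-squared with $m$ degrees of freedom. Given $w$, the rows of $G$ are independent, and row $i$ has law $\mathcal N(w_if/v,\ I-ff^\top/v)$. Hence, given $w$,
$$\frac{G^\top w}{m}\sim\mathcal N\Big(\chi f,\ \frac{\|w\|^2}{m^2}I-\frac\chi m ff^\top\Big).$$

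Except with probability $e^{-m\gamma^2/8}\le\gamma$, we have $\chi\le1+\gamma$, and so $\|w\|\le m$. In that case, given $w$,
$$Y_{j-1}\sim\mathcal N\Big(a_{j-1}+\chi f,\ I-\frac\chi m ff^\top\Big).$$
By Fact A.2, this is within $O(|\chi-1|\,\|f\|+\gamma^2)$ of $\mathcal N(h[\phi_{j-1}],I)$. Since $\mathbb E|\chi-1|\le\sqrt{2/m}$, the average distance is $O(\gamma)$. This completes the induction, and the case $j=0$ is the theorem. ∎

### D.2 Proof of Theorem 16

It suffices to simulate each round with error $\delta/r$, given any past. By Lemma 12, a round consists of at most $8n$ coins $q_i$ that are known in advance.

Let $A=\sqrt{128\log(8nr/\delta)}$ and $\phi(x)=A\,(q_i(x)-q_i(x_0))_i$. Then $\|\phi(x)\|\le D$ with $D=6A\sqrt N$. Apply Theorem 15 with $\gamma=\Theta(\delta/(rt))$ to obtain $Y$ within distance $\delta/(2r)$ of $\mathcal N(h[\phi],I)$. For each $i$, draw a sign whose mean is $q_i(x_0)+Y_i/A$, clipped to $[-1,1]$.

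If $Y$ were exactly Gaussian, the unclipped values would be independent with laws $\mathcal N(h[q_i],A^{-2})$. Since $|h[q_i]|\le7/8$, Fact A.1 shows that clipping changes each mean by at most $e^{-A^2/128}=\delta/(8nr)$. The signs would then be independent and jointly within $\delta/(2r)$ of the true coins.

Each round therefore has error at most $\delta/r$. The total cost is
$$O\big(rD^{2+2/t}\gamma^{-4}\log(D/\gamma)\big)=N^{1+1/t}\,\mathrm{poly}(r,t,1/\delta,\log n).\qquad∎$$

### D.3 Proof of Theorem 18

**The private algorithm.** Encode each sample as an indicator vector in $\{0,1\}^{2d}$, and apply randomized response with parameter $\varepsilon/2$ to each coordinate independently. Let $\hat h(S)$ be the sum over $S$ of the averaged debiased coordinates. This estimate is unbiased and has variance $O(d/(n\varepsilon^2))$. By Chebyshev's inequality, $n\varepsilon^2=O(d/\alpha^2)$ suffices.

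**The hard instances.** Let $\mathcal X=\{1,\dots,d\}\times\{\pm1\}$. For $\theta\in[-1,1]^d$, put $h_\theta(i,b)=(1+b\theta_i)/(2d)$. Every query $q$ satisfies
$$h_\theta[q]=h_0[q]+\langle w_q,\theta\rangle\quad\text{for some $w_q$ with}\quad\|w_q\|\le\frac1{2\sqrt d}.$$

Set
$$A=10\sqrt{\log d},\qquad \mu=\frac{100}{A\sqrt d}=4\alpha,\qquad \kappa=\Big(\frac{100}{\sqrt d}\Big)^{1/t}\le\frac12,\qquad \sigma_j=\frac{\kappa^j}{A},$$
so that $\sigma_t=\mu$. Let $u$ be uniform in $\{\pm1\}^d$ and let $g_0,\dots,g_{t-1}$ be independent standard Gaussian vectors. For $\zeta\in\{-1,0,1\}$, define
$$\rho_j=\zeta\mu u+\sum_{\ell=j}^{t-1}\sigma_\ell g_\ell,\qquad \theta=\rho_0,\qquad S=\{(i,u_i):i\le d\}.$$

With probability $1-o(1)$ we have $\theta\in[-1,1]^d$. Moreover, $h_\theta(S)=\frac12+\frac{\zeta\mu}2+X$, where $X$ is a centered Gaussian with standard deviation at most $\mu/100$. So for $\zeta=\pm1$, except with probability $0.01$, every acceptable output has $\mathrm{sign}(\hat h(S)-\frac12)=\zeta$.

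Suppose a $t$-round SQA solves the task at cost $T\le c_0d^{2+1/t}/t$, for a small constant $c_0$. It asks at most $T\le d^3$ queries. By stopping it when necessary, we may assume that it respects its cost and round limits even when the answers are invalid.

**The oracle.** Call a query of round $j$ *sharp* if its tolerance is below $\tau_j=A\sigma_j/\sqrt d$. There are at most $T\tau_j^2$ such queries.

Start with $\Pi_0=I$ and $y_0=0$. In round $j$, let $\Pi_j$ be the orthogonal projection onto the subspace of $\mathrm{range}(\Pi_{j-1})$ that is orthogonal to $w_q$ for every sharp $q$. Then $Q_j=\Pi_{j-1}-\Pi_j$ is a projection of rank at most $T\tau_j^2$. Put
$$y_j=y_{j-1}+\sigma_{j-1}\Pi_{j-1}g_{j-1}+Q_j\rho_j ,$$
and answer each query $q$ of the round by $h_0[q]+\langle w_q,y_j\rangle$.

By induction, $\theta=y_j+\Pi_j\rho_j$. The error of an answer is therefore $\langle\Pi_jw_q,\rho_j\rangle$, which is zero for sharp queries.

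**The answers hide $\zeta$.** Let $\mathbb P_\zeta$ be the joint law of $u$, the algorithm's randomness, and $y_1,\dots,y_t$.

Condition on $u$, the algorithm's randomness, and $y_1,\dots,y_{j-1}$. This determines $\Pi_j$. The vectors $\Pi_{j-1}g_\ell$ with $\ell\ge j-1$ are then independent standard Gaussians on $\mathrm{range}(\Pi_{j-1})$. This follows by induction, because $y_j-y_{j-1}$ is independent of the vectors $\Pi_jg_\ell$ with $\ell\ge j$.

Consequently $y_j-y_{j-1}$ is conditionally Gaussian with mean $\zeta\mu Q_ju$. Its covariance does not depend on $\zeta$ and dominates $\sigma_{j-1}^2\Pi_{j-1}$.

Under $\mathbb P_0$, the whole interaction is independent of $u$, so $\mathbb E_0\|Q_ju\|^2\le T\tau_j^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\pm1})\le\sum_{j=1}^t\frac{\mu^2T\tau_j^2}{2\sigma_{j-1}^2}=\frac{10^4\,tT\kappa^2}{2d^2}\le10^8c_0 .$$
For small $c_0$, Pinsker's inequality yields $d_{TV}(\mathbb P_0,\mathbb P_{\pm1})\le0.01$.

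**The answers are valid.** Let $\zeta=\pm1$, and consider a query of round $j$ that is not sharp.

The Gaussian part of its error has conditional standard deviation at most $\sigma_j/\sqrt d$. It exceeds $\tau_j/2$ in absolute value with probability at most $2e^{-A^2/8}=o(d^{-3})$.

The other part has absolute value $\mu|\langle\Pi_jw_q,u\rangle|$. Under $\mathbb P_0$, Hoeffding's inequality shows that, with probability $1-o(1)$, all queries satisfy $|\langle\Pi_jw_q,u\rangle|\le A/(2\sqrt d)$. The same event has probability at least $0.99-o(1)$ under $\mathbb P_{\pm1}$. On this event the second part is at most $\tau_j/2$, because $\mu\le\sigma_j$.

Thus all answers are valid with probability at least $0.99-o(1)$. Replacing invalid answers by exact ones gives a valid oracle, against which the algorithm succeeds with probability at least $2/3$. It follows that
$$\mathbb P_{1}\big[\hat h(S)>\tfrac12\big]\ge0.6\qquad\text{and}\qquad\mathbb P_{-1}\big[\hat h(S)>\tfrac12\big]\le0.4 .$$
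This contradicts $d_{TV}(\mathbb P_1,\mathbb P_{-1})\le0.02$. ∎
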